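# Exact Worst-Case Accuracy of Perceptron Surrogate Solutions of Fredholm Equations with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** The loss of accuracy caused by modelling solutions of Fredholm equations with Gaussian kernels by perceptrons instead of Gaussian units is investigated. The worst-case $\mathcal L^2$-error of networks with $n$ Heaviside perceptrons, taken over all $d$-dimensional domains, kernel widths and normalized data, is proven to be of the exact order
$$\min\{1+\ln n,\sqrt d\}^{1/2}\;n^{-\frac12-\frac1{2d}}.$$
The constants are absolute and the network weights are unrestricted. Thus the factor $2d$ in the known estimate $2d/\sqrt n$ can be replaced by a multiple of $d^{1/4}$ or of $\sqrt{1+\ln n}$, and both replacements are optimal. Gaussian units achieve the error $1/n$ in every dimension.

**Keywords** Fredholm equations · Gaussian kernels · Perceptron networks · Dependence on dimension · Lower bounds on model complexity

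## 1 Introduction

The solution of a Fredholm equation of the second kind differs from the data by a mixture of sections of the kernel. This makes it a natural target for one-hidden-layer networks. Gnecco, Kůrková and Sanguineti [1] estimated the errors of networks with kernel units, and Kůrková [2] extended the estimates to units unrelated to the kernel. For the Gaussian kernel on a $d$-dimensional domain of unit volume, she obtained the normalized error $1/\sqrt n$ with $n$ Gaussian units and $2d/\sqrt n$ with $n$ sigmoidal perceptrons. The factor $2d$ is a bound of Kainen, Kůrková and Vogt [3] on the variation of the Gaussian with respect to half-spaces. Neither estimate depends on the shape of the domain or on the width of the kernel.

These estimates suggest that a mismatch between the units and the kernel costs a factor that depends on the dimension and leaves the rate in $n$ unchanged. We ask what the mismatch really costs.

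Several results bear on this question. Barron's theorem [4] gives a factor $\sqrt d$, multiplied by the ratio of the radius of the domain to the width of the kernel. Half-space representations of the Gaussian were also used by Cheang and Barron [5]. Dimension-free estimates are known for cosine units [6] and for certain radial functions on the unit ball [7]. For fixed $d$, Makovoz [8] improved the exponent $1/2$ to $1/2+1/(2d)$. Siegel and Xu [9] showed that this exponent is optimal for the whole unit ball in the variational norm when output weights are bounded. For individual smooth functions on the sphere, Mao and Xu [10] proved analogous lower bounds for $\mathrm{ReLU}^k$ networks with well-separated inner parameters, leaving the case of free parameters open. These lower bounds do not determine the dependence on $d$, and they do not cover approximation of Gaussian mixtures by unrestricted networks.

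We determine the worst-case error for all $n$ and $d$ simultaneously. The optimal factor $d^{1/4}$ is smaller than the variation of the Gaussian, which has order $\sqrt d$. So it cannot be obtained by inserting a better estimate of variation into the bound from [2]. When the dimension is unrestricted, the error stays bounded, but the classical rate $1/\sqrt n$ fails by exactly the factor $\sqrt{\ln n}$.

Section 2 contains notation and two tools. Section 3 defines the worst-case error for Fredholm equations. Upper bounds are derived in Sect. 4 and matching lower bounds in Sect. 5. Section 6 discusses the scope of the results.

## 2 Approximation by Perceptron and Gaussian Networks

The letters $c,C$, with or without indices, denote positive absolute constants. Those without indices may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the norm of $\mathcal L^2(\nu)$. Spheres carry their uniform probability measures.

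For a *dictionary* $G$, the set $\operatorname{span}_nG$ consists of linear combinations of at most $n$ elements of $G$, and $\|h-\operatorname{span}_nG\|$ is the distance of $h$ from this set. The *$G$-variation* $\|h\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$. Let $\vartheta$ be the indicator of $[0,\infty)$ and $\gamma(x)=e^{-|x|^2/2}$. The dictionaries of *Heaviside perceptrons* and of *Gaussian units* are
$$H_d=\{\vartheta(v\cdot x+t)\mid v\in\mathbb R^d,\ t\in\mathbb R\},\qquad G_d=\{\gamma(a(x-y))\mid a>0,\ y\in\mathbb R^d\}.$$
Replacing $\vartheta$ by a *sigmoid* $\sigma$, i.e., a bounded measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$, gives the dictionary $P_d^\sigma$.

Our first tool is the volume sampling estimate of Belhadji, Bardenet and Chainais [11], which uses an inequality of Guruswami and Sinop [12]. We include a proof of the form that we need.

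**Lemma 1** *Let $\nu$ and $\tau$ be probability measures on $\mathbb R^d$ and $\Omega$, and let $u$ be a bounded measurable kernel on $\mathbb R^d\times\Omega$ with singular values $s_1\ge s_2\ge\dots$. If $h=\int w(\omega)u(\cdot,\omega)\,d\tau(\omega)$ with $|w|\le1$, then for $0\le m\le n$,*
$$\|h-\operatorname{span}_n\{u(\cdot,\omega)\mid\omega\in\Omega\}\|_\nu^2\le\frac1{n+1-m}\sum_{j>m}s_j^2 .$$

**Proof** If the rank of $u$ is less than $n$, the distance is zero. Otherwise write $u(\cdot,\omega)=\sum_js_j\varphi_j(\omega)e_j$ with orthonormal systems $(\varphi_j)$ and $(e_j)$. Then $h=\sum_js_jw_je_j$ with $\sum_jw_j^2\le1$. Put $\Sigma_n=\sum_{|I|=n}\prod_{i\in I}s_i^2$ and $U=u(\cdot,\omega_1)\wedge\dots\wedge u(\cdot,\omega_n)$.

The determinants $\det(\varphi_i(\omega_l))_{i\in I,\,l\le n}$ are orthogonal in $\mathcal L^2(\tau^n)$ and have squared norms $n!$. Hence
$$\int\|U\|^2d\tau^n=n!\,\Sigma_n,\qquad \int\|h\wedge U\|^2d\tau^n=n!\sum_{|I|=n}\prod_{i\in I}s_i^2\sum_{j\notin I}s_j^2w_j^2\le n!\,\Sigma_{n+1}.$$
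The distance of $h$ from the span of the factors of $U\neq0$ is $\|h\wedge U\|/\|U\|$. So for some $\omega_1,\dots,\omega_n$ its square is at most $\Sigma_{n+1}/\Sigma_n$. Every set of $n+1$ indices contains at least $n+1-m$ indices greater than $m$, and thus $(n+1-m)\Sigma_{n+1}\le\Sigma_n\sum_{j>m}s_j^2$. □

The second tool is the plane wave representation of the Gaussian. Let $\chi$ be the length of a standard normal vector in $\mathbb R^d$ and put
$$g(t)=\mathbb E\cos(t\chi).$$
The function $g$ is even, real analytic and nonconstant, and it vanishes at infinity. It satisfies $|g|\le1$, $|g'|\le\sqrt d$ and $|g''|\le d$. As $\gamma$ is the characteristic function of the normal distribution,
$$\gamma(x)=\int_{S^{d-1}}g(v\cdot x)\,dv=\int_{S^{d-1}}\int_{\mathbb R}g'(t)\,\vartheta(v\cdot x-t)\,dt\,dv. \tag{1}$$

**Lemma 2** *For all $d\ge1$, $t\in\mathbb R$ and $t_0>0$,*
$$|g(t)-\cos(\sqrt d\,t)|\le\sqrt2\,|t|,\qquad \int_{\mathbb R}|g'|\le C\sqrt d,\qquad \int_{|t|>t_0}|g'|\le C\sqrt{d/t_0}.$$

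**Proof** The first estimate follows from $\mathbb E|\chi-\sqrt d|\le\mathbb E|\chi^2-d|/\sqrt d\le\sqrt2$.

The density $p(r)$ of $\chi$ is proportional to $r^{d-1}e^{-r^2/2}$. By Stirling's formula it is bounded by an absolute constant. The function $g'$ is a constant multiple of the Fourier transform of $r\,p(|r|)$, whose derivative is $(d-r^2)p(|r|)$. Plancherel's theorem gives
$$\int(1+t^2)g'(t)^2dt\le C\,\mathbb E\big[\chi^2+(d-\chi^2)^2\big]=3Cd.$$
The remaining two estimates follow by the Cauchy–Schwarz inequality. □

## 3 Fredholm Equations with Gaussian Kernels

Let $X\subset\mathbb R^d$ be a compact set of positive volume and $f$ a continuous function on $X$. We consider the equation
$$\phi(x)-\lambda\int_XK(x,y)\phi(y)\,dy=f(x) \tag{2}$$
with the Gaussian kernel $K(x,y)=e^{-b|x-y|^2}$. The upper bounds will also cover *scale mixtures*, i.e., averages of these kernels with respect to a probability distribution of $b>0$. Examples are $e^{-|x-y|}$ and $(1+|x-y|^2)^{-1/2}$.

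A dilation of $X$ changes only $b$ and $\lambda$, so we assume that $X$ has volume $1$. As in [2], let $0<|\lambda|<1$. Since $|K|\le1$, Eq. (2) has a unique continuous solution, and $(1-|\lambda|)\|\phi\|_{\mathcal L^1}\le\|f\|_{\mathcal L^1}$. An average lies in the closed convex hull of the averaged functions, so
$$\|\phi-f\|_{G_d}\le|\lambda|\,\|\phi\|_{\mathcal L^1}\le\Lambda:=\frac{|\lambda|\,\|f\|_{\mathcal L^1}}{1-|\lambda|}. \tag{3}$$

Following [2], a *surrogate solution* is the sum of $f$ and a network approximating $\phi-f$. We define the *worst-case error* by
$$\mathcal E(n,d)=\sup\ \Lambda^{-1}\,\|\phi-f-\operatorname{span}_nH_d\|_{\mathcal L^2(X)},$$
where the supremum is over all $X,b,\lambda,f$ as above with $\Lambda>0$.

For every sigmoid $\sigma$, each element of $H_d$ is an $\mathcal L^2(X)$-limit of elements of $P_d^\sigma$. Moreover, $\vartheta$ is itself a sigmoid. Thus $\mathcal E(n,d)$ is the best error bound that holds for all sigmoids. Corollary 3 of [2] states that $\mathcal E(n,d)\le2d/\sqrt n$. We shall compare $\mathcal E(n,d)$ with
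$$R(n,d)=\min\{1+\ln n,\sqrt d\}^{1/2}\;n^{-\frac12-\frac1{2d}}.$$

## 4 Upper Bounds on Rates of Convergence

For moderate $n$, we apply Maurey's sampling argument (see [4]) to bounded step functions formed by many parallel perceptrons. For large $n$, we apply Lemma 1 after a change of variables that removes the dependence on the centers and widths of the Gaussians.

**Theorem 1** *For all $n,d\ge1$, every probability measure $\nu$ on $\mathbb R^d$ and every $h\in\mathcal L^2(\nu)$,*
$$\|h-\operatorname{span}_nH_d\|_\nu\le C\,R(n,d)\,\|h\|_{G_d}.$$

**Proof** By homogeneity and continuity, it suffices to treat $h(x)=\mathbb E[\epsilon\,\gamma(a(x-y))]$, where the random triple $(\epsilon,a,y)\in\{\pm1\}\times(0,\infty)\times\mathbb R^d$ takes finitely many values.

*Step 1: sampling of step functions.* Let $\kappa\in C^1(\mathbb R)$ vanish at infinity, with $|\kappa|\le1$ and $\int|\kappa'|\le V$. Let $\xi$ be a random vector such that $|\mathbb E\kappa(\xi\cdot x)-\gamma(x)|\le\delta$ for all $x$. We claim that
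$$\|h-\operatorname{span}_nH_d\|_\nu\le\delta+\sqrt{2(V+2)/n}. \tag{4}$$
Write $\kappa=\kappa_+-\kappa_-$, where $\kappa_\pm(t)=\int_{-\infty}^t\max\{\pm\kappa',0\}\in[0,V/2]$. For $s$ uniform on $[0,1)$, put
$$\kappa^s=\lfloor\kappa_++s\rfloor-\lfloor\kappa_-+s\rfloor .$$
This is a combination of at most $V+2$ translates of $\vartheta$, and its mean is $\kappa$. It is integer-valued and $|\kappa^s-\kappa|<1$, so $|\kappa^s|\le1$.

Let $m=\lfloor n/(V+2)\rfloor$. If $m=0$, the zero network gives (4). Otherwise take $s$, $\xi$ and $(\epsilon,a,y)$ independent, and average $m$ independent copies of $\epsilon\,\kappa^s(a\,\xi\cdot(x-y))$. The average belongs to $\operatorname{span}_nH_d$. At each $x$, its bias is at most $\delta$ and its variance is at most $1/m\le2(V+2)/n$. Integration with respect to $\nu$ proves (4).

*Step 2: the case $n<12^d$.* By (1) and Lemma 2, we may use (4) with $\kappa=g$, $\delta=0$ and $V=C\sqrt d$.

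For a second choice, we truncate the random cosine features of [6]. Let $\xi$ be standard normal and $A=2(1+\ln n)$. With an independent $Y'\sim N(0,A)$, put
$$\kappa(t)=\mathbb P(|t+Y'|\le A)\cos t .$$
Then $\int|\kappa'|\le2A+2$. Setting $Y=\xi\cdot x$, we have
$$\mathbb E\kappa(Y)=\mathbb E\big[\cos Y\cdot\mathbf 1\{|Y+Y'|\le A\}\big],\qquad\gamma(x)=\mathbb E\cos Y.$$
If $|x|^2\le A$, these numbers differ by at most $\mathbb P(|Y+Y'|>A)\le2e^{-A/4}$. If $|x|^2>A$, then conditionally on $Y+Y'$ the variable $Y$ is normal with variance at least $A/2$. So both numbers have modulus at most $e^{-A/4}$. Hence (4) applies with $\delta=2/\sqrt n$.

The better of the two choices gives the bound $C\min\{1+\ln n,\sqrt d\}^{1/2}n^{-1/2}$. This proves the theorem when $n<12^d$.

*Step 3: the case $n\ge12^d$.* Now the minimum in $R(n,d)$ equals $\sqrt d$. Put $V=\int|g'|$. Let $t$ have the density $|g'|/V$, and let $v$ be uniform on $S^{d-1}$, with $t$, $v$ and $(\epsilon,a,y)$ independent. By (1),
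$$h(x)=V\,\mathbb E\big[\epsilon\operatorname{sgn}g'(t)\;\vartheta(v\cdot x-B)\big],\qquad B=v\cdot y+t/a .$$
The distribution function $\Psi$ of $t$ is $C^1$ and strictly increasing. So is the conditional distribution function $F_v$ of $B$ given $v$. Thus $s=F_v(B)$ is uniform on $(0,1)$ and independent of $v$. Furthermore,
$$\vartheta(v\cdot x-B)=\mathbf 1\{s\le\Phi_x(v)\}=:u(x,(v,s)),\qquad \Phi_x(v)=\mathbb E_{a,y}\Psi(a\,v\cdot(x-y)).$$
So Lemma 1 applies to $h/V$ on $\Omega=S^{d-1}\times(0,1)$, with $w$ the conditional mean of $\epsilon\operatorname{sgn}g'(t)$ given $(v,s)$.

Put $N=\lfloor n^{1/d}/12\rfloor\geq n^{1/d}/24$. We shall find a subspace $\mathcal U\subset\mathcal L^2(\Omega)$ of dimension $m\le n/2$ such that
$$\|u(x,\cdot)-\mathcal U\|^2\le\frac9{\sqrt d\,N}\qquad\text{for all }x. \tag{5}$$
By Schmidt's theorem on best approximation by kernels of rank $m$, the same bound then holds for $\sum_{j>m}s_j^2$. Lemmas 1 and 2 give the required estimate
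$$\|h-\operatorname{span}_nH_d\|_\nu^2\le\frac{18V^2}{n\sqrt d\,N}\le C\sqrt d\;n^{-1-1/d}.$$

To prove (5), divide $(0,1)$ into $J=dN$ equal intervals. On the $j$th interval, replace $u(x,(v,\cdot))$ by its mean
$$\eta_j(v)=\min\{1,\max\{0,J\Phi_x(v)-j+1\}\}.$$
For each $v$, this changes the function on at most one interval, so the squared error is at most $1/J$. For $d=1$, the resulting functions lie in a space of dimension $2N\le n/2$, and (5) follows.

Let $d\ge2$. One coordinate of $v$ has a density bounded by $\sqrt d\,(1-r^2)^{(d-3)/2}$ on $(-1,1)$. So for every $z\in\mathbb R^d$, the spherical gradient satisfies
$$\int|\nabla_v\Psi(v\cdot z)|\,dv\le\sqrt d\int_{-1}^1|z|\,\Psi'(|z|r)(1-r^2)^{(d-2)/2}dr\le\sqrt d .$$
Consequently $J^{-1}\sum_j\|\nabla\eta_j\|_1=\|\nabla\Phi_x\|_1\le\sqrt d$.

We use Ledoux's inequality [13]: on a compact manifold with nonnegative Ricci curvature, Lipschitz functions satisfy $\|\eta-e^{r\Delta}\eta\|_1\le2\sqrt r\,\|\nabla\eta\|_1$ for all $r>0$. Let $\Pi$ be the projection onto spherical polynomials of degree at most $\ell=(d-1)N$. On the orthogonal complement of these polynomials, $-\Delta\ge\ell^2$. Since $0\le\eta_j\le1$,
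$$\|\eta_j-\Pi\eta_j\|_2^2\le2\langle\eta_j,\eta_j-e^{\Delta/\ell^2}\eta_j\rangle\le\frac4\ell\|\nabla\eta_j\|_1 .$$
Let $\mathcal U$ consist of the functions that on each of the $J$ intervals equal a spherical polynomial in $v$ of degree at most $\ell$. By orthogonality, $\|u(x,\cdot)-\mathcal U\|^2\le1/J+4\sqrt d/\ell$, which implies (5). Finally,
$$\dim\mathcal U\le2J\binom{\ell+d-1}{d-1}\le2dN(6N)^{d-1}\le\tfrac12(12N)^d\le n/2 .\qquad\square$$

We now apply Theorem 1 to surrogate solutions. For comparison, we add an estimate for kernel units. It is a simple consequence of Lemma 1 and an $\mathcal L^2$-counterpart of the coreset bounds in [14].

**Corollary 1** *Let $K$ be a Gaussian kernel or a scale mixture, and $G_K=\{K(\cdot,y)\mid y\in X\}$. For every sigmoid $\sigma$ and every $n\ge1$, the solution of (2) satisfies*
$$\|\phi-f-\operatorname{span}_nP_d^\sigma\|_{\mathcal L^2(X)}\le C\,R(n,d)\,\Lambda,\qquad \|\phi-f-\operatorname{span}_nG_K\|_{\mathcal L^2(X)}\le\frac\Lambda n .$$

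**Proof** The first estimate follows from (3) and Theorem 1. For the second, we may assume $\Lambda>0$ and use Lemma 1 with $u=K$ and $d\tau=|\phi|\,dy/\|\phi\|_{\mathcal L^1}$. The value $K(x,y)$ is an inner product of unit vectors in a Hilbert space. So the corresponding operator is a product of two operators of Hilbert–Schmidt norm $1$, and $\sum_js_j\le1$. Hence
$$\sum_{j>m}s_j^2\le\frac1m\sum_{j\le m}s_j\sum_{j>m}s_j\le\frac1{4m}.$$
It remains to take $m=\lceil n/2\rceil$. □

## 5 Lower Bounds on Rates of Convergence

We first prove a lower bound for a single Gaussian and then transfer it to Eq. (2). The proof uses the fact that moment matrices of a network with $n$ units have rank at most about $n$, whatever the weights are. Comparing the trace of such a matrix with its Hilbert–Schmidt norm is a classical device [15, 16]. Here we need a weighted trace that detects the oscillations of $g$. The next lemma supplies the weights. We write points of $S^d$ as $\omega=(\omega_0,\omega')\in\mathbb R\times\mathbb R^d$.

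**Lemma 3** *Let $\ell\ge1$ and $k\ge40\ell^2$, and let $q$ be a polynomial of degree at most $\ell$ with $|q|\le1$ on $[0,1]$. There is an operator $D$ on $(\mathbb R^{d+1})^{\otimes k}$ of norm at most $2$ such that*
$$\langle D\omega^{\otimes k},\omega^{\otimes k}\rangle=q(\omega_0^2)\qquad\text{for all }\omega\in S^d .$$

**Proof** The Bernstein operator is $\mathcal B_kp(z)=\mathbb E\,p(\hat z)$, where $k\hat z$ is binomial with parameters $k$ and $z$. It maps the space of polynomials of degree at most $\ell$ into itself.

For $0<z<1$, write $z=\sin^2\theta$ and $\hat z=\sin^2\hat\theta$ with $\theta,\hat\theta\in[0,\pi/2]$. Then
$$|\hat z-z|=|\sin(\hat\theta-\theta)|\sin(\hat\theta+\theta)\ge\tfrac2\pi|\hat\theta-\theta|\sqrt{z(1-z)},$$
and so $\mathbb E|\hat\theta-\theta|\le\pi/(2\sqrt k)$. By Bernstein's inequality for trigonometric polynomials, $p(\sin^2\theta)$ has Lipschitz constant at most $2\ell\|p\|_{\sup}$, the supremum being over $[0,1]$. Thus on this space $\|\mathcal B_k-I\|\le\pi\ell/\sqrt k\le1/2$. Hence $q=\mathcal B_kp$ for some $p$ with $\|p\|_{\sup}\le2$.

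Let $D$ multiply the basis tensor $e_{i_1}\otimes\dots\otimes e_{i_k}$ by $p(j/k)$, where $j$ is the number of zeros among $i_1,\dots,i_k$. Then $\langle D\omega^{\otimes k},\omega^{\otimes k}\rangle=\mathcal B_kp(\omega_0^2)$. □

Let $\nu_d$ be the *Cauchy distribution* on $\mathbb R^d$, i.e., the distribution of $Z'/Z_0$ for a standard normal vector $Z=(Z_0,Z')\in\mathbb R^{d+1}$.

**Theorem 2** *There is $C_1\ge1$ such that for all $d\ge1$ and $n\ge e^{C_1\sqrt d}$,*
$$\|\gamma-\operatorname{span}_nH_d\|_{\nu_d}\ge c\,d^{1/4}\,n^{-\frac12-\frac1{2d}} .$$

**Proof** *Step 1: moment tensors.* For a finite signed measure $\alpha$ on $S^d$, put
$$\mathcal S\alpha(x)=\int\operatorname{sgn}(\omega_0+\omega'\cdot x)\,d\alpha(\omega),\qquad M_k(\alpha)=\int\omega^{\otimes(2k+1)}d\alpha(\omega).$$
Sheppard's formula states that for $\omega,\zeta\in S^d$,
$$\mathbb E\,[\operatorname{sgn}(\omega\cdot Z)\operatorname{sgn}(\zeta\cdot Z)]=\tfrac2\pi\arcsin(\omega\cdot\zeta)=\sum_{k\ge0}b_k(\omega\cdot\zeta)^{2k+1}.$$
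Here $b_k\ge c(k+1)^{-3/2}$ and $\sum_kb_k=1$. Therefore, with Euclidean norms of tensors,
$$\|\mathcal S\alpha\|_{\nu_d}^2=\sum_{k\ge0}b_k|M_k(\alpha)|^2. \tag{6}$$

Let $\beta$ be the image of the measure $-\frac12g'(t)\,dt\,dv$ under the map $(t,v)\mapsto(t,v)/\sqrt{1+t^2}$. Since $g'$ is odd, (1) gives $\gamma=\mathcal S\beta$. By Lemma 2, $|\beta|(S^d)\le C\sqrt d$.

Every element of $\operatorname{span}_nH_d$ equals almost everywhere $\mathcal S\alpha$ for a measure $\alpha$ supported on at most $n+1$ points. Fix such an $\alpha$ and put $\varepsilon=\|\mathcal S(\alpha-\beta)\|_{\nu_d}$. We may assume $\varepsilon\le d^{1/4}n^{-1/2}$.

*Step 2: a test polynomial.* By Lemma 2, $(-1)^jg(\pi j/\sqrt d)\ge1/2$ whenever $0\le\pi j/\sqrt d\le1/4$. So $\int_{1/8}^{1/4}|g'|\ge\sqrt d/(8\pi)-2$. This integral is also positive for every $d$, because $g$ is analytic and nonconstant. Hence it is at least $c\sqrt d$, and $\int_{1/8}^{1/4}(g')^2\ge cd$.

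Fix an even Lipschitz function $W\ge0$ that equals $1$ for $1/8\le|t|\le1/4$ and vanishes unless $1/16\le|t|\le1/2$. Define a continuous function $q_0$ on $[0,1]$ by
$$\omega_0\,q_0(\omega_0^2)=-\frac{W(t)g'(t)}{\sqrt d},\qquad\omega_0=\frac t{\sqrt{1+t^2}} .$$
The bounds on $g'$ and $g''$ show that $q_0$ has Lipschitz constant at most $C\sqrt d$. Also
$$\int\omega_0\,q_0(\omega_0^2)\,d\beta=\frac1{2\sqrt d}\int W(g')^2\ge c\sqrt d .$$
By Jackson's theorem, $q_0$ can be uniformly approximated within $C\sqrt d/\ell$ by a polynomial of degree at most $\ell$. Take $\ell=\lceil C_2\sqrt d\,\rceil$ with $C_2$ large, use $|\beta|(S^d)\le C\sqrt d$, and divide by a constant. This gives a polynomial $q$ of degree at most $\ell$, with $|q|\le1$ on $[0,1]$, such that $\psi(\omega)=\omega_0\,q(\omega_0^2)$ satisfies
$$\int\psi\,d\beta\ge c_1\sqrt d. \tag{7}$$

A polynomial of degree at most $\ell$ bounded by $1$ on $[0,1]$ has coefficients of modulus at most $C^\ell$. By (6), $|\int\omega_0^{2j+1}d(\alpha-\beta)|\le\varepsilon\,b_j^{-1/2}$. Thus
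$$\Big|\int\psi\,d(\alpha-\beta)\Big|\le e^{C\sqrt d}\,\varepsilon. \tag{8}$$
If $C_1$ is large enough, the assumptions on $n$ and $\varepsilon$ now give
$$\int\psi\,d\alpha\ge\tfrac34c_1\sqrt d. \tag{9}$$

*Step 3: the rank estimate.* Let $k\ge40\ell^2$ and take $D$ from Lemma 3. Let $Q$ be the orthogonal projection onto the span of the tensors $\omega^{\otimes k}$ with $\omega\in\operatorname{supp}\alpha$. Its rank is at most $n+1$, so $\|QDQ\|_{HS}\le2\sqrt{n+1}$. The matrix
$$A_k(\alpha)=\int\omega_0\;\omega^{\otimes k}(\omega^{\otimes k})^{\mathsf T}d\alpha$$
is a slice of $M_k(\alpha)$, and $\int\psi\,d\alpha=\operatorname{tr}(QDQ\,A_k(\alpha))$. Splitting $\alpha=(\alpha-\beta)+\beta$, we obtain
$$\int\psi\,d\alpha\le2\sqrt{n+1}\,|M_k(\alpha-\beta)|+2\int|Q\omega^{\otimes k}|^2\,d|\beta|. \tag{10}$$

We show that the last term is small for large $k$. By Lemma 2, there is an absolute constant $t_0$ such that the zone $|t|>t_0$ has $|\beta|$-measure at most $c_1\sqrt d/16$. In the coordinates $(t,v)$, the uniform measure $d\omega$ on $S^d$ has density at least $\pi^{-1}(1+t^2)^{-(d+1)/2}$. So on the zone $|t|\le t_0$,
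$$d|\beta|\le2\sqrt d\,(1+t_0^2)^d\,d\omega.$$

The matrix $\int\omega^{\otimes k}(\omega^{\otimes k})^{\mathsf T}d\omega$ has squared Hilbert–Schmidt norm
$$\int\omega_0^{2k}d\omega=\frac{\Gamma(\frac{d+1}2)\,\Gamma(k+\frac12)}{\Gamma(\frac12)\,\Gamma(k+\frac{d+1}2)}\le\Big(\frac dk\Big)^{d/2},$$
where we used $\sqrt{z-1/2}\le\Gamma(z+\frac12)/\Gamma(z)\le\sqrt z$ for $z\ge1/2$. Pairing this matrix with $Q$ gives $\int|Q\omega^{\otimes k}|^2d\omega\le\sqrt{n+1}\,(d/k)^{d/4}$. Altogether,
$$\int|Q\omega^{\otimes k}|^2d|\beta|\le\frac{c_1\sqrt d}{16}+2\sqrt d\,(1+t_0^2)^d\sqrt{n+1}\,\Big(\frac dk\Big)^{d/4}.$$

Put $k_0=\lceil C_3\,d\,n^{2/d}\rceil$. For $C_3$ large enough, $k_0\ge40\ell^2$ and the right-hand side is at most $c_1\sqrt d/8$ for all $k\ge k_0$. Then (9) and (10) imply
$$|M_k(\alpha-\beta)|\ge\frac{c_1\sqrt d}{4\sqrt{n+1}}\qquad\text{for all }k\ge k_0 .$$
Substituting into (6), we conclude that
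$$\varepsilon^2\ge\frac{c\,d}{n}\sum_{k\ge k_0}b_k\ge\frac{c\,d}{n\sqrt{k_0}}\ge c\sqrt d\;n^{-1-1/d}.\qquad\square$$

It remains to replace the Cauchy distribution by Lebesgue measure on a compact set. Since the output weights are unbounded, this needs an argument.

**Lemma 4** *If probability measures $\rho_j$ converge weakly to $\nu_d$, then for every $n$,*
$$\liminf_{j\to\infty}\|\gamma-\operatorname{span}_nH_d\|_{\rho_j}\ge\|\gamma-\operatorname{span}_nH_d\|_{\nu_d}.$$

**Proof** Passing to a subsequence, choose networks $F_j(x)=\sum_{i=1}^nw_{ij}\vartheta(\omega_{ij}\cdot(1,x))$ whose errors converge to the lower limit, with $\omega_{ij}\to\omega_i$ in $S^d$. The limiting hyperplanes divide $\mathbb R^d$ into finitely many open cells. Their union $O$ has full $\nu_d$-measure.

On every compact subset of $O$, the network $F_j$ eventually coincides with $\tilde F_j(x)=\sum_iw_{ij}\vartheta(\omega_i\cdot(1,x))$, which is constant on each cell. Each cell contains a closed ball whose $\rho_j$-measures are eventually bounded away from zero. As the errors are bounded, so are these constants. Thus a subsequence of $\tilde F_j$ converges uniformly on $O$ to an element $F$ of the span of the $n$ limiting units.

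For every continuous $\eta$ with $0\le\eta\le1$ and compact support in $O$,
$$\int\eta\,(\gamma-F)^2d\nu_d=\lim_j\int\eta\,(\gamma-F_j)^2d\rho_j\le\lim_j\|\gamma-F_j\|_{\rho_j}^2 .$$
Letting $\eta$ increase to $1$ on $O$ completes the proof. □

Combining these results with Corollary 1, we obtain the main theorem.

**Theorem 3** *There are absolute constants $c,C>0$ such that for all $n,d\ge1$,*
$$c\,R(n,d)\le\mathcal E(n,d)\le C\,R(n,d).$$
*Moreover, for all $n$ and $d$, an error of at least $cR(n,d)$ occurs for an equation with a Gaussian kernel, $\lambda=1/2$ and $|f|\le1$, on a finite union of boxes of total volume $1$.*

**Proof** The upper bound is contained in Corollary 1. For the lower bound, we first find $d_0\le d$ such that
$$\|\gamma-\operatorname{span}_nH_{d_0}\|_{\nu_{d_0}}\ge c\,R(n,d). \tag{11}$$
This follows from Theorem 2 in each of three cases.

- If $n\ge e^{C_1\sqrt d}$, take $d_0=d$.
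- If $e^{C_1}\le n<e^{C_1\sqrt d}$, take $d_0=\lfloor(\ln n/C_1)^2\rfloor$. Then $C_1\sqrt{d_0}\le\ln n\le C_1\sqrt{2d_0}$. So $d_0^{1/4}\ge c\sqrt{1+\ln n}$ and $n^{1/(2d_0)}\le e^{C_1}$.
- If $n<e^{C_1}$, take $d_0=1$, increase the number of units to $\lceil e^{C_1}\rceil$, and use $R(n,d)\le1$.

Choose distinct nonzero points $x_1,x_2,\dots\in\mathbb R^{d_0}$ whose empirical measures converge weakly to $\nu_{d_0}$. Let $Y_j$ be a union of disjoint congruent closed cubes centered at $x_1,\dots,x_j$. Let $B_j$ be the closed cube centered at $0$ with the same volume as $Y_j$. Take the cubes so small that $B_j\cap Y_j=\emptyset$ and $\operatorname{diam}B_j<1/j$. The uniform distributions $\rho_j$ on $Y_j$ then converge weakly to $\nu_{d_0}$. Put
$$X_j=(B_j\cup Y_j)\times[0,1/j]^{d-d_0}.$$

Consider Eq. (2) on $X_j$ with normalized Lebesgue measure, the kernel $\gamma(x-y)$ and $\lambda=1/2$. A dilation turns it into an equation with a Gaussian kernel on a domain of volume $1$, and it preserves $H_d$.

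Let $\phi_j$ be the indicator of $B_j\times[0,1/j]^{d-d_0}$, which is continuous on $X_j$. Define $f_j$ by (2). Then $0\le\phi_j-f_j\le1/4$, so $|f_j|\le1$ and $0<\Lambda\le1$. Let $x'$ denote the first $d_0$ coordinates of $x$. As $j\to\infty$, we have $\phi_j(x)-f_j(x)=\frac14\gamma(x')+o(1)$ uniformly on $X_j$.

Fixing the last $d-d_0$ coordinates in an element of $\operatorname{span}_nH_d$ gives an element of $\operatorname{span}_nH_{d_0}$. So by Fubini's theorem,
$$\|\phi_j-f_j-\operatorname{span}_nH_d\|\ge\frac1{4\sqrt2}\|\gamma-\operatorname{span}_nH_{d_0}\|_{\rho_j}-o(1).$$
By Lemma 4 and (11), the right-hand side is at least $cR(n,d)$ for large $j$. □

In the next corollary, $\asymp$ means equality up to absolute constant factors.

**Corollary 2** *We have*
$$\sup_{n}\sqrt n\,\mathcal E(n,d)\asymp d^{1/4},\qquad \sup_d\mathcal E(n,d)\asymp\sqrt{\frac{1+\ln n}n},$$
*whereas $\|\gamma\|_{H_d}\asymp\sqrt d$ in $\mathcal L^2(\nu_d)$.*

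**Proof** The first two statements follow from Theorem 3. For their lower bounds, take $n=\lceil e^{\sqrt d}\rceil$ and $d\to\infty$, respectively.

The upper bound on the variation follows from (1) and Lemma 2. For the lower bound, let $B>\|\gamma\|_{H_d}$. Then $\mathcal S\alpha_j\to\gamma$ for some measures $\alpha_j$ of total variation at most $B$. Inequality (8) holds for every finite signed measure $\alpha$. With (7) and $|\psi|\le1$, it gives $c_1\sqrt d\le\lim_j\int\psi\,d\alpha_j\le B$. □

## 6 Discussion

We determined the worst-case accuracy of perceptron surrogate solutions of Fredholm equations with Gaussian kernels. It has three regimes. Up to $e^{\sqrt d}$ units, the error has the order $\sqrt{(1+\ln n)/n}$ and does not depend on the dimension. Between $e^{\sqrt d}$ and $e^d$ units, its order is $d^{1/4}/\sqrt n$. Only beyond $e^d$ units does the additional factor $n^{-1/(2d)}$ matter.

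To guarantee a small normalized error $\varepsilon$ in all dimensions, a number of Heaviside perceptrons of order $\varepsilon^{-2}\ln(1/\varepsilon)$ is therefore necessary and sufficient, while $\lceil1/\varepsilon\rceil$ Gaussian units suffice. So the mismatch between the units and the kernel changes the dependence on the accuracy, and its cost remains bounded as the dimension grows.

The upper bounds hold for all sigmoids, all domains and all scale mixtures of Gaussians. The lower bound is proven for Heaviside units, and the domain and kernel width that attain it depend on $n$ and $d$. It does not exclude faster rates on a fixed cube or ball. Whether the factor $\sqrt{\ln n}$ is also necessary for a given smooth sigmoid, such as the logistic one, is left open.
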